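# Optimal transport using diagonal linear networks at the edge of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a diagonal linear network approximately solves an optimal transport problem when the cost is encoded in the initialization. We ask how large its stepsize can be. For marginals $w$ and $v$, we prove convergence from almost every small initialization for every stepsize up to and including $\eta_*=1/(2\|w\|_\infty+2\|v\|_\infty)$. The loss need not be monotone in this range, and the proof rests on a cubic correction that is. For uniform marginals the threshold is sharp, and for the assignment problem it is the stepsize at which the update agrees with a Sinkhorn rescaling to first order. In a window above the threshold the loss no longer tends to zero, but only the total mass oscillates: the normalized iterates still converge to an exact transport plan. Below the threshold, we bound the cost of the limiting assignment plan by less than twice the optimum, plus a regularization term.

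## 1 Introduction

When a loss has many minimizers, the parametrization and the starting point decide which one gradient descent (GD) finds. Wang, Ghosal and Mazumder [16] turned this implicit bias into a method for linear programming. They write $x=u\circ u$, start at $u^0=\exp(-c/(2\lambda))$, and run GD on $\frac12\|A(u\circ u)-b\|_2^2$. For small stepsizes they prove linear convergence to the solution of a perturbed entropy-regularized program.

On optimal transport, their method starts from the same matrix as the Sinkhorn algorithm [6, 15], and they observe that a very small step acts like a rescaling of rows and columns. Sinkhorn's rescalings, however, are not small: each removes the whole error in one marginal. This suggests a question:

- Can reparametrized GD take steps as long as Sinkhorn's? What is the largest stepsize at which it finds a transport plan, and what does it do just beyond?

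We study this question for the problem
$$
\mathrm{OPT}:=\min_{X\in\mathbb R^{m\times n}}\ \langle C,X\rangle\quad\text{s.t.}\quad X1_n=w,\quad X^\top1_m=v,\quad X\ge0, \tag{1.1}
$$
where $w,v$ are positive probability vectors and $C>0$. A feasible $X$ is a *plan*. The marginals are *uniform* if $w=1_m/m$ and $v=1_n/n$. For a stepsize $\eta>0$, put
$$
\eta_*:=\frac1{2(\|w\|_\infty+\|v\|_\infty)},\qquad h:=\frac{\eta}{\eta_*},\qquad N:=m+n.
$$

### Our contributions

- For every $h\le1$, GD converges to a plan from almost every small initialization (Theorem 3.3). For uniform marginals and every $h>1$, it almost never does (Theorem 3.4). The main tool is a descent lemma for nonnegative constraint matrices that remains valid where the loss itself increases (Lemma 2.1).

- For uniform marginals and $1<h\le1+N^{-K}$, with $K$ an absolute constant, the total mass approaches an explicit cycle of period two. The iterates divided by their mass converge to an exact plan (Theorem 3.5).

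- We give an explicit approximation factor for the limiting plan. For the assignment problem with $h<1$, it is arbitrarily close to $2/(2-h)$ (Theorem 3.6).

**Example 1.1.** (Assignment) Let $m=n$ with uniform marginals. The stepsize rule of [16, Lemma 2.1] requires $\eta\le1/(5\|A\|_2^2\|u^k\|_\infty^2)$. Here $\|A\|_2^2=2n$, and $\|u\|_\infty^2=1/n$ at a vertex of (1.1). Near a vertex, that rule therefore allows $\eta\approx1/10$. The exact threshold is $\eta_*=n/4$.

### Related works

The implicit bias of gradient flow on diagonal networks is described in [18]. For discrete steps, convergence is proved in [16] and by Even et al. [7] under sufficient smallness conditions, which do not locate the threshold. Sanyal et al. [14] describe the bias of GD at large stepsizes, assuming that it converges.

The closest result on large steps is due to Chen, Balasubramanian, Ghosal and Agrawalla [4]. They determine the phases of a scalar cubic map, including convergence up to its stability threshold. This settles quadratic regression with orthogonal data, where the coordinates decouple, and they leave non-orthogonal data open. In (1.1) every row constraint overlaps every column constraint, so the dynamics do not decouple.

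Other results at the edge of stability [5] treat low-dimensional or rank-one models [3, 13, 17], or start near the minimizers [8, 11, 12]. Our trajectories start near the origin and may pass close to many saddle points. Moreover, for uniform marginals all minimizers are equally sharp, so GD cannot regain stability by moving to a flatter one. We know of no earlier result giving the exact global threshold for this problem.

Our proofs borrow several ideas. The inequality following (B.1) is the diagonal majorization of Lee and Seung [9], and (B.4) is an inequality of Stroock–Varopoulos type. The finite set of stationary residuals comes from [16]. The relative entropy in Lemma H.3 is the usual potential for mirror descent [2]. Theorem 3.4 is a standard instability argument, as in [1, 10].

## 2 Reparametrized gradient descent

Identify $X$ and $C$ with vectors $x$ and $c$ indexed by the pairs $e=(i,j)$. Let $Ax=(X1_n;X^\top1_m)$ and $b=(w;v)$. As in [16, Section 2.3], we keep all $N$ constraints, although one is redundant. The loss is
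$$
f(u):=\tfrac12\|A(u\circ u)-b\|_2^2 .
$$

> **Algorithm 1** (from [16], with constant stepsize)
>
> Start from $u^0=\exp(-c/(2\lambda))$. For $k=0,1,2,\dots$, set $x^k=u^k\circ u^k$, $r^k=Ax^k-b$, and
> $$u^{k+1}=u^k-\eta\nabla f(u^k)=u^k\circ p^k,\qquad p^k:=1+z^k,\quad z^k:=-2\eta A^\top r^k .$$

We call the entries of $p^k$ *multipliers*, and we allow them to be negative. Note that $h=2\eta\|A^\top b\|_\infty$. This formula defines $h$ for general $A$ and $b$.

To measure progress, we subtract from the loss a cubic term for the coordinates that are about to grow:
$$
\Phi_k:=f(u^k)-\frac1{2\eta}\sum_e x^k_e\,(z^k_e)_+^3 .
$$

**Lemma 2.1.** (Per-iteration decrease) *Let $A$ be any entrywise nonnegative matrix. Suppose that $Ax^0\le b$, that $h\le1.01$, and that $p^j\ge-1/2$ for all $j\le k$. Then*
$$
\Phi_{k+1}-\Phi_k\le\frac1{4\eta}\sum_e x^k_e\Big(-\frac{(z^k_e)^4}{16}+\kappa_h(h-1)(z^k_e)^2\Big),
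$$
*where $\kappa_h=1/10$ if $h\le1$ and $\kappa_h=10$ if $h>1$.*

So $\Phi_k$ is nonincreasing for $h\le1$. The idea is that the loss can only rise by shrinking some coordinates too much. This makes neighboring coordinates grow at the next step, and the cubic term counts that recovery in advance. For optimal transport, the hypothesis on the multipliers holds automatically (Lemma 3.2).

### 2.1 A one-dimensional viewpoint

Let $M_k:=\sum_{ij}X^k_{ij}$ be the total mass. With uniform marginals and a constant cost, $X^k=M_kwv^\top$ and
$$
M_{k+1}=T(M_k),\qquad T(M):=M(1+h-hM)^2 . \tag{2.1}
$$
Up to an affine change of variable, this is the map of [4]. At $h=1$ we have $T(1+\delta)-1=-\delta(1+\delta-\delta^2)$. From $M_0=2/3$, for example, the mass alternates around $1$ and the loss increases at every second step. An argument based on monotonicity of $f$ therefore cannot reach $\eta_*$.

### 2.2 Connections to the Sinkhorn algorithm

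Take the assignment problem with $\eta=\eta_*$. Let $R_i$ and $S_j$ be the row and column sums of $X^k$ divided by their target $1/n$. Algorithm 1 reads
$$
X^{k+1}_{ij}=X^k_{ij}\Big(2-\frac{R_i+S_j}2\Big)^2 .
$$
To first order in $R_i-1$ and $S_j-1$, the right side is $X^k_{ij}/(R_iS_j)$, which applies both Sinkhorn rescalings at once. Thus the Sinkhorn step corresponds exactly to $h=1$.

## 3 Convergence guarantees

### 3.1 Global convergence

**Assumption 3.1.** (1) $u^0>0$ and $Ax^0\le b$. (2) No multiplier $p^k_e$ is exactly zero.

Part (1) holds whenever $\lambda\le\min_{ij}C_{ij}/\log(N/\min_\ell b_\ell)$. Part (2) prevents a coordinate from being set to zero permanently. The next lemma shows that it is automatic for $h\le5/6$ and generic otherwise.

**Lemma 3.2.** (Boundedness of iterates) *Under Assumption 3.1 (1) with $h\le1.01$, all row and column sums of $X^k$ are at most $(h+1/5)/(2\eta)$, and $p^k\ge-2/5$. If moreover $h\le5/6$, then $p^k\ge1/140$. For every $\eta>0$, Assumption 3.1 (2) holds for Lebesgue-almost every $u^0$.*

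**Theorem 3.3.** (Global convergence up to the edge) *Suppose Assumption 3.1 holds and $0<\eta\le\eta_*$. Then $X^k$ converges to a plan $X^\infty$ with positive entries. If $\eta<\eta_*$, the convergence is asymptotically linear.*

The admissible range does not depend on $C$, on $\lambda$, or on the smallest marginal weight. For uniform marginals it cannot be enlarged.

**Theorem 3.4.** (Sharpness) *Suppose the marginals are uniform and $\eta>\eta_*$. Then the set of $u^0$ for which $X^k$ converges to a plan has measure zero.*

For non-uniform marginals we claim only that $\eta\le\eta_*$ is sufficient.

### 3.2 Beyond the edge of stability

Near a permutation matrix, the $n$ large entries behave like weakly coupled copies of (2.1). For $h>1$ each copy oscillates, and one might expect them to keep different phases. In that case no rescaling of $X^k$ by a scalar would be feasible. The next theorem shows that the phases always synchronize when $h$ is close enough to $1$.

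**Theorem 3.5.** (Exact plans without convergence) *There is an absolute constant $K$ with the following property. Suppose the marginals are uniform, Assumption 3.1 holds, and $1<h\le1+N^{-K}$.*

1. *The normalized iterates $X^k/M_k$ converge to a plan with positive entries.*
2. *For almost every such $u^0$, the sequences $M_{2k}$ and $M_{2k+1}$ converge, one to each of*
$$
M_\pm=\frac{1+h\pm\sqrt{(h-1)(h+3)}}{2h}.
$$
*In particular, $\liminf_k f(u^k)>0$.*

The window is independent of $C$ and $\lambda$. We do not know whether it has to shrink with $N$.

### 3.3 Limit point as an approximate solution

In [16, Theorem 3.5], discretization perturbs the cost by a term that is bounded through a non-explicit constant and need not vanish with $\lambda$. It remains to check that long steps do not destroy the objective. Put
$$
\bar h:=4\eta\max\{\|w\|_\infty,\|v\|_\infty\},\qquad \underline p:=\inf_{k,e}|p^k_e| .
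$$
Then $\bar h\ge h$, with equality for the assignment problem.

**Theorem 3.6.** *Suppose Assumption 3.1 holds and $\bar h<1$. Then $0<\underline p\le1$. For every $\epsilon\in(0,1/2)$ there is a constant $K'=K'(w,v,\eta,\epsilon)$, independent of $C$ and $\lambda$, such that*
$$
\langle C,X^\infty\rangle\le\frac{\mathrm{OPT}}{1-\bar h/2-\epsilon}+K'\lambda\Big(1+\log\frac1{\underline p}\Big).
$$

For the assignment problem with $h\le5/6$, Lemma 3.2 then gives
$$
\limsup_{\lambda\to0}\ \langle C,X^\infty\rangle\le\frac{2}{2-h}\,\mathrm{OPT}
$$
for every cost matrix. For $5/6<h<1$, the number $\underline p$ can be monitored during the run, but we do not prove a lower bound on it that is uniform in $\lambda$. We do not claim that the factor $2/(2-h)$ is tight.

## Appendix A. Notations in the proofs

Products, powers and functions of vectors are entrywise, and $D(x)$ is the diagonal matrix of $x$. An unmarked norm is Euclidean. We regard rows $i$ and columns $j$ as the vertices $\ell$ of a complete bipartite graph with edges $e=(i,j)$, so that $(A^\top r)_e=r_i+r_j$.

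Let $\mu:=2\eta$. Replacing $(u,b)$ by $(\sqrt\mu\,u,\mu b)$ and the stepsize by $1/2$ leaves all multipliers unchanged. **All proofs use these units**, while $X^k=x^k/\mu$ keeps its original meaning. A plan now has total mass $\mu$, and
$$
z=-A^\top r,\qquad h=\|A^\top b\|_\infty,\qquad W_k:=8\eta^2\Phi_k=\|r^k\|^2-2\sum_e x^k_e(z^k_e)_+^3 .
$$
With $\Gamma_k:=\sum_e x^k_e(z^k_e)^2$ and $\Delta_k:=\sum_e x^k_e(z^k_e)^4$, Lemma 2.1 becomes
$$
W_{k+1}-W_k\le-\Delta_k/16+\kappa_h(h-1)\Gamma_k . \tag{A.1}
$$
The GD map is $\mathcal G(u):=u\circ\big(1-A^\top(A(u\circ u)-b)\big)$.

For $x\ge0$, the nonnegative matrix $A^\top AD(x)$ has row sums $A^\top Ax$ and the same nonzero eigenvalues as $AD(x)A^\top$. Writing $\rho$ for the spectral radius, we get
$$
\|AD(x)A^\top\|_2=\rho\big(A^\top AD(x)\big)\le\|A^\top Ax\|_\infty . \tag{A.2}
$$
The product plan is $P_{ij}:=b_ib_j/\mu$. Finally, $a\lesssim a'$ means $a\le N^{K_0}a'$ for some absolute constant $K_0$. Since $N\ge2$, this absorbs numerical factors.

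## Appendix B. Proof of Lemma 2.1

We drop the index $k$ and use primes for iteration $k+1$. Let $s:=A^\top Ax$. Then
$$
0\le s=1+A^\top b-p\le1+h-p,\qquad\text{so}\qquad -1/2\le p\le2.01 .
$$
For vectors $a,\tilde a$, define
$$
\mathsf E[a]:=\sum_e x_ea_e,\qquad B(a,\tilde a):=\langle A(x\circ a),A(x\circ\tilde a)\rangle .
$$
The weights $\pi_{ee'}:=x_e(A^\top A)_{ee'}x_{e'}$ are symmetric and nonnegative, with row sums $x_es_e$. Hence
$$
\mathsf E[sa\tilde a]-B(a,\tilde a)=\tfrac12\sum_{e,e'}\pi_{ee'}(a_e-a_{e'})(\tilde a_e-\tilde a_{e'}). \tag{B.1}
$$
In particular, $B(a,a)\le\mathsf E[sa^2]$.

**Step 1: a curvature bound.** We claim that for all $a$,
$$
B(a,a)\le\tfrac43\,\mathsf E[a^2]. \tag{B.2}
$$
For $k=0$ this follows from $s\le A^\top b\le h$. For $k\ge1$, apply the inequality $B(a,a)\le\mathsf E[sa^2]$ of iteration $k-1$ to the vector $(p^{k-1})^2a$. In the notation of iteration $k$, this gives
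$$
B(a,a)\le\mathsf E\big[s^{k-1}(p^{k-1})^2a^2\big].
$$
Now $(1+h-t)t^2$ is at most $\frac4{27}(1+h)^3<\frac43$ for $t\ge0$, and less than $1$ for $-\frac12\le t\le0$. This proves (B.2).

**Step 2: linearizing the cubic term.** Define
$$
y:=p^2-1,\qquad g:=(1-p^2)_+,\qquad \Theta:=\tfrac32p^2g^2,\qquad\theta:=y+\Theta,\qquad\chi:=\tfrac34g^2 .
$$
Since $r'=r+A(x\circ y)$, we have
$$
\|r'\|^2-\|r\|^2=-2\mathsf E[yz]+B(y,y),\qquad \mathsf E[\Theta z']=\mathsf E[\Theta z]-B(\Theta,y).
$$
The convex function $2t_+^3$ lies above its tangent at $t=g/2$, which is $\frac32g^2t-\frac12g^3$. Therefore $2p^2(z')_+^3\ge\Theta z'-\frac12p^2g^3$. Using $x'=xp^2$, we obtain
$$
W'-W\le\mathsf E\big[-2yz+2z_+^3-\Theta z+\tfrac12p^2g^3\big]+B(\theta,y). \tag{B.3}
$$

**Step 3: removing the interaction.** Regard $\theta$ and $\chi$ as functions of $y\in[-1,\infty)$. For $y\ge0$, we have $\theta=y$ and $\chi=0$. For $y\le0$, we have $\theta=y+\frac32(1+y)y^2$ and $\chi=\frac34y^2$, so that
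$$
\frac{d\theta}{dy}-\Big(\frac{d\chi}{dy}\Big)^2=\Big(1+\frac32y\Big)^2\ge0 .
$$
Thus $d\theta/dy\ge(d\chi/dy)^2$ throughout. By Cauchy–Schwarz,
$$
(\theta_e-\theta_{e'})(y_e-y_{e'})\ge(\chi_e-\chi_{e'})^2 .
$$
Then (B.1) yields
$$
\mathsf E[s\theta y]-B(\theta,y)\ge\mathsf E[s\chi^2]-B(\chi,\chi). \tag{B.4}
$$
Let $\kappa:=\theta y-\chi^2=y^2\big(1-\frac32g+\frac{15}{16}g^2\big)$. The last factor lies in $[\frac25,1]$ because $0\le g\le1$. Also $y^2=(1+p)^2z^2$. Hence
$$
z^2/10\le\kappa\le10z^2 .
$$
Combining (B.2)–(B.4) with $s\le(2-p)+(h-1)$ gives
$$
W'-W\le\mathsf E\big[\Psi(p)+(h-1)\kappa\big],
$$
where
$$
\Psi(p):=-2yz+2z_+^3-\Theta z+\tfrac12p^2g^3+(2-p)\kappa+\tfrac43\chi^2 .
$$
It remains to show that $\Psi(p)\le-(p-1)^4/16$ for every scalar $p\ge-1/2$.

**Step 4: the scalar inequality.** For $p\ge1$ we have $g=0$, and
$$
\Psi(p)=(p-1)^2\big[(2-p)(p+1)^2-4\big]=-(p+2)(p-1)^4 .
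$$
For $-\frac12\le p\le1$ we have $y=-g$, and $\Psi$ is the sum of the three terms
$$
\begin{aligned}
-2g(1-p)+(2-p)g^2&=p(1+p)(1-p)^3,\\
\Theta\big(1-p-(2-p)g\big)+\tfrac12p^2g^3&=\tfrac12p^2(1+p)^2(1-p)^3(3p^2-2p-2),\\
\big(p-\tfrac23\big)\chi^2&=\tfrac1{16}(9p-6)(1+p)^4(1-p)^4 .
\end{aligned}
$$
The first two add up to $\frac12p(1+p)(1-p)^4(2-4p^2-3p^3)$. Therefore
$$
\Psi(p)=-\tfrac1{16}(1+p)(1-p)^4J(p),\qquad J(p):=6-7p-9p^2+11p^3+15p^4 .
$$
On $[-\frac12,0]$ we have $J\ge6-\frac94-\frac{11}8>2$. On $[0,1]$ we have
$$
11p^3-7p\ge-\tfrac{14}3\sqrt{7/33}>-2.2,\qquad 15p^4-9p^2\ge-1.35,
$$
so again $J>2$. Since $1+p\ge\frac12$, the inequality follows. ∎

## Appendix C. Proof of Lemma 3.2

Fix any $H\in[h,1.01]$ and let
$$
d:=\max_{a\ge-1}\,(H-a)(1+a)^2-H=\tfrac4{27}(1+H)^3-H .
$$
Taking $a=0$ shows $d\ge0$. The last expression is convex in $H$ and is below $1/5$ at $H=0$ and $H=1.01$, so $d\le1/5$. In the same way, concavity gives $1-H-2d\ge-2/5$.

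Let $\beta_{\rm r}$ and $\beta_{\rm c}$ be the largest entries of $b$ on rows and on columns, so that $\beta_{\rm r}+\beta_{\rm c}=h$. We show by induction that
$$
r^k_i\le\beta_{\rm c}+d\ \text{ for all rows } i,\qquad r^k_j\le\beta_{\rm r}+d\ \text{ for all columns } j. \tag{C.1}
$$
This holds at $k=0$ because $r^0\le0$. If it holds at $k$, then
$$
p^k\ge1-H-2d=(1+H)\big(1-\tfrac8{27}(1+H)^2\big)\ge-\tfrac25 . \tag{C.2}
$$
Fix a row $i$. Let $\tau$ be its sum, $t:=b_i+\beta_{\rm c}\le H$, and $a:=t-\tau$. Column sums are nonnegative, so every multiplier in this row is at most $1+a$.

If $a\le0$, these multipliers lie in $[-1,1]$ and the row sum does not increase. If $a>0$, the new row sum $\tau'$ satisfies
$$
\tau'-t\le(t-a)(1+a)^2-t\le(H-a)(1+a)^2-H\le d .
$$
Columns are treated in the same way, which proves (C.1).

All row and column sums are therefore at most $h+1/5$. For $h\le5/6$, take $H=5/6$ in (C.2) to get $p^k\ge11/1458>1/140$. The last assertion follows from Lemma H.1, applied to the union of the coordinate hyperplanes. ∎

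Consequently, under Assumption 3.1 (1) with $h\le1.01$, inequality (A.1) holds for all $k$, and
$$
x^k_e\le2,\qquad|r^k_\ell|\le2,\qquad|z^k_e|\le2,\qquad|W_k|\lesssim1 . \tag{C.3}
$$

## Appendix D. Proof of Theorem 3.3

By (A.1) and (C.3), $\sum_k\Delta_k<\infty$. Lemma H.2 then shows that $r^k$ approaches a finite set $\mathcal R$ and that $r^{k+1}-r^k\to0$. So $r^k$ converges to some $\bar r\in\mathcal R$.

Suppose $\bar r\ne0$. By Lemma H.2 (2), some multiplier $p^k_e$ tends to a limit greater than $1$. Since $x^k_e>0$ for all $k$, this forces $x^k_e\to\infty$, contradicting (C.3). Thus $r^k\to0$. To prove that the iterates converge, we distinguish two cases.

**(Case 1)** The marginals are uniform and $h=1$. Then $M_k\to1$, and Lemma H.4 gives the conclusion.

**(Case 2)** Otherwise, the row sums $b_i+b_j$ of the irreducible nonnegative matrix $A^\top AD(P)$ are at most $1$ and not all equal to $1$. By the Perron–Frobenius theorem and (A.2), $h':=\|AD(P)A^\top\|_2<1$. Apply Lemma H.3 to a tail of $(x^k)$, with $t_k=\nu_k=1$ and $\delta=(2-h-h')/20$.

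For the rate, note that $r^k\in\operatorname{range}A$ and
$$
r^{k+1}=\big(I-AD(x^k\circ(1+p^k))A^\top\big)r^k .
$$
The matrix converges to $I-2AD(x^\infty)A^\top$. By (A.2) and $x^\infty>0$, the eigenvalues of this symmetric matrix on $\operatorname{range}A$ lie in $[1-2h,1)$. For $h<1$, it follows that $\|r^k\|$ eventually decreases geometrically. The same rate then bounds $\|x^{k+1}-x^k\|$ and $\|x^k-x^\infty\|$. ∎

## Appendix E. Proof of Theorem 3.4

Let $f(u^*)=0$. The Jacobian of $\mathcal G$ at $u^*$ is the symmetric matrix $\mathcal J=I-2D(u^*)A^\top AD(u^*)$. All entries of $A^\top b$ equal $h$, so $\mathcal Ju^*=(1-2h)u^*$, where $1-2h<-1$.

Let $U$ be the span of the eigenvectors whose eigenvalues have modulus greater than $1$, and let $1+5\epsilon$ be the least such modulus. Take a closed ball $\mathcal B$ centered at $u^*$ on which the Jacobian is within $\epsilon$ of $\mathcal J$ in operator norm.

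Suppose two points of $\mathcal B$ have a difference $d$ with $\|d_U\|\ge\|d_{U^\perp}\|$. The difference $d'$ of their images satisfies
$$
\|d'_U\|\ge(1+3\epsilon)\|d_U\|,\qquad\|d'_{U^\perp}\|\le(1+2\epsilon)\|d_U\| .
$$
By iteration, two distinct points that differ by an element of $U$ cannot both stay in $\mathcal B$ forever. The closed set of points that do stay thus meets each translate of $U$ at most once. By Fubini's theorem it is null.

The interiors of finitely many such balls cover the compact set $\{f=0\}$. If $X^k$ converges to a plan, then $p^k\to1$, so the signs of $u^k$ stabilize and $u^k$ converges to a zero of $f$. Some iterate then lies in one of these finitely many null sets. Lemma H.1 completes the proof. ∎

## Appendix F. Proof of Theorem 3.5

Now $W_k$ may increase. We first show that it cannot increase enough for the trajectory to keep moving between saddle points.

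**Step 1: the residual becomes small.** Take $\Lambda$ from Lemma H.2 and $\delta_*$ from Lemma H.4, and set
$$
\delta_0:=\frac{\min\{\delta_*,N^{-3}/4\}}{\Lambda},\qquad\delta:=\frac{\delta_0^5}{200\Lambda}.
$$
By (C.3), $\Gamma_k\le8N^2$. Since $1/\delta\lesssim1$, there is an absolute constant $K$ such that $h\le1+N^{-K}$ implies $80N^2(h-1)\le\delta^5/32$. This also ensures $h\le\min\{1.01,\,1+1/(4N)\}$. By (A.1),
$$
W_{k+1}-W_k\le-\Delta_k/16+\delta^5/32 . \tag{F.1}
$$

Call iteration $k$ *quiet* if $\Delta_k\le\delta^5$, and *loud* if $\Delta_k>\delta_0^5$. At an iteration that is not quiet, $W$ decreases by at least $\Delta_k/32>\delta^5/32$. Since $W$ is bounded, there are infinitely many quiet iterations.

If $k$ is not loud, Lemma H.2 gives a point $\bar r^k\in\mathcal R$ within $\Lambda\delta_0\le N^{-3}/4$ of both $r^k$ and $r^{k+1}$. Distinct points of $\mathcal R$ are at least $N^{-3}$ apart. So $\bar r^k$ is unique, and $\bar r^{k+1}=\bar r^k$ whenever neither iteration is loud.

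Let $k<l$ be successive quiet iterations. If no loud iteration lies between them, then $\bar r^l=\bar r^k$. Otherwise (F.1) gives $W_l\le W_k+\delta^5/32-\delta_0^5/32$. Applying Lemma H.2 with parameter $\delta$ at $k$ and at $l$, we get
$$
\|\bar r^l\|^2\le\|\bar r^k\|^2+2\Lambda\delta+\frac{\delta^5}{32}-\frac{\delta_0^5}{32}<\|\bar r^k\|^2 .
$$
As $\mathcal R$ is finite, there are only finitely many loud iterations. Hence there is a single $\bar r\in\mathcal R$ with $\|r^k-\bar r\|\le\Lambda\delta_0$ for all large $k$.

If $\bar r\ne0$, parts (2) and (3) of Lemma H.2 give an edge with $z^k_e\ge N^{-3}/2$ for all large $k$. Since $x^k_e>0$, this contradicts (C.3). Thus $\|r^k\|\le\delta_*$ eventually, and Lemma H.4 proves part 1.

**Step 2: the mass.** By (H.1) and $\hat r^k\to0$, we have $M_{k+1}=T(M_k)+o(1)$, with $T$ as in (2.1). By Lemma H.4, $M_k\in I:=[0.9,1.1]$ for large $k$. The map $T$ sends $I$ into $[0.8,1.2]$ and is decreasing on the latter interval. So $T\circ T$ is increasing on $I$. Being a polynomial of degree $9$, it has finitely many fixed points.

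Suppose $\liminf M_{2k}<\limsup M_{2k}$, and choose $a$ strictly between them with $T(T(a))\ne a$. If $T(T(a))>a$, then $M_{2k}\ge a$ implies $M_{2k+2}\ge a$ for large $k$, a contradiction. The other sign is symmetric. Hence $M_{2k}$ converges to a fixed point $M$ of $T\circ T$, and $M_{2k+1}\to T(M)$.

The numbers $q:=1+h-hM$ and $q':=1+h-hT(M)$ are positive, and $T(T(M))=M$ gives $qq'=1$. The identity $hT(M)=hMq^2$ now reads $1+h-1/q=(1+h-q)q^2$, that is,
$$
(1-q^2)(1+h-q-1/q)=0 .
$$
If $q=1$, then $M_k\to1$ and $X^k$ converges to a plan. By Theorem 3.4 this happens only on a null set. Otherwise $hM=1/q$ and $hT(M)=q$ are the two roots of $\sigma+1/\sigma=1+h$, which are $hM_\pm$. Neither $M_+$ nor $M_-$ equals $1$, so $\liminf_k f(u^k)>0$. ∎

## Appendix G. Proof of Theorem 3.6

Here $K'$ denotes constants that depend only on $w,v,\eta,\epsilon$ and may change from line to line. In our units $\|b\|_\infty=\bar h/2$.

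By Theorem 3.3, $r^k\to0$ geometrically. So $0<\underline p\le1$, and both series
$$
Q:=\sum_k\|r^k\|^2,\qquad L:=\sum_k\log|p^k|
$$
converge. Since $h<1$, (A.1) and (C.3) give $\sum_k\Gamma_k\le K'$. The identity
$$
\sum_e(x^{k+1}_e-x^k_e)=2\langle x^k,z^k\rangle+\Gamma_k
$$
then gives $\big|\sum_k\langle x^k,z^k\rangle\big|\le K'$.

Call an iteration *bad* if $r_\ell>(1+\bar h)/4$ at some vertex $\ell$. All residuals are at least $-\bar h/2$, so every edge at $\ell$ then has $z_e\le-(1-\bar h)/4$. These edges carry mass at least $1/4$, whence $\Gamma_k\ge(1-\bar h)^2/64$. There are therefore at most $K'$ bad iterations.

Fix any plan $\xi$, and note that $\langle\xi,z\rangle=-\langle b,r\rangle=\|r\|^2+\langle x,z\rangle$. At an iteration that is not bad, $\|r\|_\infty\le(1+\bar h)/4<1/2$. Since $p_{ij}$ is the mean of $1-2r_i$ and $1-2r_j$, concavity of the logarithm gives
$$
\tfrac12\sum_\ell b_\ell\log(1-2r_\ell)\le\langle\xi,\log p\rangle\le\|r\|^2+\langle x,z\rangle . \tag{G.1}
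$$
Write $\frac12\log(1-2t)=-t-\phi(t)-\psi(t)$, where
$$
\phi(t)=\sum_{a\ge1}\frac{(2t)^{2a}}{4a},\qquad\psi(t)=\sum_{a\ge2}\frac{(2t)^{2a-1}}{4a-2}.
$$
Substitute $b=Ax-r$ in the term containing $\psi$. The left side of (G.1) becomes
$$
\|r\|^2+\langle x,z\rangle+\sum_\ell\big(r_\ell\psi(r_\ell)-b_\ell\phi(r_\ell)\big)-\sum_{ij}x_{ij}\big(\psi(r_i)+\psi(r_j)\big).
$$
Since $b_\ell\le\bar h/2\le1/2$, comparing the two series term by term shows that $t\psi(t)-b_\ell\phi(t)\ge-\bar ht^2/2$.

The function $\psi$ is odd, and $|\psi'(t)|\le K'|t|$ on the relevant interval. So $|\psi(r_i)+\psi(r_j)|\le K'\|r\|\,|z_{ij}|$. By Cauchy–Schwarz, the last sum is at most $K'\|r\|\sqrt{\Gamma_k}\le\epsilon\|r\|^2+K'\Gamma_k$. Hence
$$
\langle\xi,\log p\rangle\ge(1-\bar h/2-\epsilon)\|r\|^2+\langle x,z\rangle-K'\Gamma_k .
$$

At a bad iteration, $\|r\|^2$ and $|\langle x,z\rangle|$ are at most $K'$, and $\log\underline p\le\log|p_e|\le\log2$. Summing over all iterations gives, for every plan $\xi$,
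$$
(1-\bar h/2-\epsilon)Q-K'\big(1+\log(1/\underline p)\big)\le\langle\xi,L\rangle\le Q+K' . \tag{G.2}
$$
Finally, $C=2\lambda L-\lambda\log X^\infty$. The entropy of $X^\infty$ is at most $\log(mn)$, and $\log X^\infty\le0$. If $X^*$ solves (1.1), we get
$$
\langle C,X^\infty\rangle\le2\lambda\langle X^\infty,L\rangle+\lambda\log(mn),\qquad \mathrm{OPT}\ge2\lambda\langle X^*,L\rangle .
$$
Apply the upper bound in (G.2) to $\xi=\mu X^\infty$ and the lower bound to $\xi=\mu X^*$. Eliminating $Q$ proves the theorem. ∎

## Appendix H. Technical results

**Lemma H.1.** *If $Z$ is a null set, then so is $\bigcup_{k\ge0}\mathcal G^{-k}(Z)$.*

*Proof.* The Jacobian determinant of $\mathcal G$ is a polynomial whose value at $0$ is $\prod_e(1+(A^\top b)_e)\ne0$. Its zero set is therefore null. The complement is covered by countably many open sets on which $\mathcal G$ is a diffeomorphism. So preimages of null sets are null. ∎

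For a set $S$ of edges, let $\Pi_S$ be the orthogonal projection onto $\{r:\ r_i+r_j=0\text{ for all }(i,j)\in S\}$. Define the finite set $\mathcal R:=\{-\Pi_Sb\}_S$.

**Lemma H.2.** (Nearly stationary iterates) *Suppose Assumption 3.1 (1) holds and $h\le1.01$. There is a number $\Lambda=\Lambda(N)$ with $1\le\Lambda\lesssim1$ such that the following hold.*

1. *If $0<\delta\le1$ and $\Delta_k\le\delta^5$, then some $\bar r\in\mathcal R$ satisfies*
$$
\max\big\{\|r^k-\bar r\|,\ \|r^{k+1}-\bar r\|,\ \big|W_k-\|\bar r\|^2\big|\big\}\le\Lambda\delta .
$$
2. *For every nonzero $\bar r\in\mathcal R$, the vector $A^\top\bar r$ has a negative entry.*
3. *If the marginals are uniform and $h\ge1$, then distinct points of $\mathcal R$ are at least $N^{-3}$ apart. Moreover, for $\bar r\in\mathcal R$, the nonzero entries of $A^\top\bar r$ have modulus at least $N^{-3}$.*

*Proof.* A vector in the range of $\Pi_S$ is determined by one number $t$ per connected component of $S$: it equals $t$ on the rows of the component and $-t$ on its columns.

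(1) Take $S=\{e:|z_e|\le\delta\}$ and $\bar r=-\Pi_Sb$. Then $x_e\le\delta$ for $e\notin S$. Choose one vertex in each component, and let $\tilde r$ be the vector in the range of $\Pi_S$ that agrees with $r$ at these vertices. Following paths in $S$ shows that $\|r-\tilde r\|_\infty\le N\delta$. Hence $\|(I-\Pi_S)r\|\lesssim\delta$.

The projection $\Pi_S$ annihilates the columns of $A$ indexed by $S$, so $\|\Pi_Sr-\bar r\|=\|\Pi_SAx\|\lesssim\delta$. Thus $\|r-\bar r\|\lesssim\delta$. By (C.3), $x_e|z_e|\le2\delta$ for every $e$. This gives $\|r^{k+1}-r^k\|\lesssim\delta$ and $\big|W_k-\|r^k\|^2\big|\lesssim\delta$, and the claim follows.

(2) We have $\langle P,A^\top\bar r\rangle=\langle b,\bar r\rangle=-\|\bar r\|^2<0$, and $P>0$.

(3) Here $b$ equals $hn/N$ on rows and $hm/N$ on columns. On a component with $a$ vertices, the entries of $\Pi_Sb$ are integer multiples of $h/(Na)$. A nonzero sum or difference of two such numbers has modulus at least $N^{-3}$. ∎

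**Lemma H.3.** (Convergence near feasibility) *Let $\hat x^k>0$ have residuals $\hat r^k=A\hat x^k-b$, and suppose that*
$$
\hat x^{k+1}=\nu_k\,\hat x^k\circ(1-t_kA^\top\hat r^k)^2,
$$
*where either $\nu_k=1$ or $\nu_k$ normalizes the total mass to $\mu$. Suppose there are $\delta>0$ and $h'\ge0$ with $h+h'\le2-20\delta$ such that, for all $k$,*
$$
\|\hat r^k\|\le\delta,\qquad|t_k-1|\le\delta,\qquad\sum_eP_e(A^\top\hat r^k)_e^2\le h'\|\hat r^k\|^2 .
$$
*Then $\hat x^k$ converges to a plan with positive entries.*

*Proof.* Let $V(x):=\sum_e(x_e-P_e\log x_e)$. Along each ray, $V$ is smallest at total mass $\mu$. So the factor $\nu_k$ cannot increase $V$.

Put $\zeta:=-t_kA^\top\hat r^k$. Since $\delta\le1/10$, we have $|\zeta_e|\le2\delta$, and hence $2(\zeta-\log(1+\zeta))\le(1+3\delta)\zeta^2$. Therefore
$$
\begin{aligned}
V(\hat x^{k+1})-V(\hat x^k)&\le2\langle\hat x^k-P,\zeta\rangle+\langle\hat x^k,\zeta^2\rangle+(1+3\delta)\langle P,\zeta^2\rangle\\
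&\le-t_k\Big(2-t_k\big(h+2\delta+(1+3\delta)h'\big)\Big)\|\hat r^k\|^2\\
&\le-9\delta\|\hat r^k\|^2,
\end{aligned}
$$
where the second line uses (A.2). The sublevel sets of $V$ are compact subsets of the open orthant. So the sequence stays in one of them, and $\sum_k\|\hat r^k\|^2<\infty$. All its limit points are positive plans.

The all-ones vector lies in $\operatorname{range}A^\top$. Hence $\log\hat x^{k+1}-\log\hat x^k$ is within $O(\|\hat r^k\|^2)$ of that subspace, and the projection of $\log\hat x^k$ onto $\ker A$ converges. Any two limit points $x,\tilde x$ therefore satisfy $\langle x-\tilde x,\log x-\log\tilde x\rangle=0$, which forces $x=\tilde x$. ∎

**Lemma H.4.** (Separating the mass) *There is $\delta_*=\delta_*(N)>0$ with $1/\delta_*\lesssim1$ such that the following holds. Suppose the marginals are uniform, $1\le h\le1+1/(4N)$, and Assumption 3.1 holds. If $\|r^k\|\le\delta_*$ for all large $k$, then $|M_k-1|\le0.1$ for all large $k$, and $x^k/M_k$ converges to a plan with positive entries.*

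*Proof.* Let $\hat x^k:=x^k/M_k$ and $\hat r^k:=A\hat x^k-b$. All entries of $A^\top b$ equal $h$, so
$$
p^k=(1+h-hM_k)\,(1-t_kA^\top\hat r^k),\qquad t_k:=\frac{M_k}{1+h-hM_k}. \tag{H.1}
$$
Thus $\hat x^k$ obeys the normalized recursion of Lemma H.3.

Since $\mu=hmn/N\ge1/2$, we have $|M_k-1|\le2N\|r^k\|$. Once $\|r^k\|\le1/(20N)$, it follows that $|M_k-1|\le0.1$ and $\|\hat r^k\|+|t_k-1|\lesssim\|r^k\|$. Choose $\delta_*\le1/(20N)$, with $1/\delta_*\lesssim1$, so that this last sum is at most $\delta:=1/(40N)$.

The row entries of $\hat r^k$ sum to zero, and $P$ is constant. The cross term therefore vanishes in
$$
\sum_{ij}P_{ij}(\hat r_i^k+\hat r_j^k)^2=\sum_\ell b_\ell(\hat r^k_\ell)^2\le h'\|\hat r^k\|^2,\qquad h':=h\,(1-1/N).
$$
Since $h+h'\le2-1/(2N)=2-20\delta$, Lemma H.3 applies to a tail of the sequence. ∎
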